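\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Be}{\operatorname{Beta}}

\begin{document}

\begin{frontmatter}

\title{Is Bayes' rule enough? A short proof for exact posterior probability
computation in Bayesian response-adaptive trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian response-adaptive randomisation (BRAR) allocates patients according to
the posterior probability that each treatment is best. For $k$ arms, binary
endpoints and integer Beta priors, Kaddaj et al.\ showed that these
probabilities can be maintained exactly at a cost of $\mathcal{O}(k2^k)$
operations per patient. Their algorithm stores auxiliary probabilities in which
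several arms are pooled, and they justify it by integral calculations with the
incomplete Beta function.

We prove their theorem, with the same hypotheses and the same bound, from
Beta--binomial conjugacy alone. Under a simple coupling, the event that one arm
overtakes another is a binomial observation of the overtaken arm, so
conditioning on it pools the two arms. This one event gives every case of the
recursion, and conjugacy also gives the starting values in one line. The proof
needs no incomplete Beta function, no integration by parts and no separate
induction for the starting values.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{s:intro}

Response-adaptive trials use the outcomes seen so far to steer later patients
towards better treatments. In Bayesian response-adaptive randomisation (BRAR),
which goes back to \citet{thompson}, each treatment is allocated with its
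posterior probability of superiority (PPS). Since the PPS changes with every
response, and designing a trial involves simulating it many times, a cheap and
exact update is valuable.

For two arms with Beta posteriors, \citet{thompson} obtained an exact formula,
\citet{altham} related the PPS to Fisher's exact test, and \citet{cook} gave
recurrences for a unit increase in one parameter. Three arms were studied by
\citet{cooknad} and \citet{connor}. Building on Cook's recurrences,
\citet{kaddaj} gave an algorithm for any number of arms whose cost is linear in
the trial size. Their proof, the only one we know of, substitutes recurrences
for the incomplete Beta function into an integral for the PPS. A second integral
calculation and an induction then supply the starting values.

This paper replaces both calculations by applications of conjugacy. The idea is
that the two possible successors of a $\Be(a,b)$ posterior are the distributions
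of two \emph{adjacent} order statistics of $a+b$ uniform variables. A rival arm
falls between them exactly when $a$ of the uniforms lie below it and $b$ lie
above. For the rival, this is the same evidence as $a$ successes and $b$
failures, so Bayes' rule adds the parameters of the two arms. This is the
pooling on which the algorithm is built.

The algorithm, its recursion and its operation count are due to \citet{kaddaj},
and our tools are classical. Generating binomial data by comparing uniform
variables with an unknown threshold is the device of \citet{bayes}. Uniform
order statistics are a standard way to represent Beta variables:
\citet[Section~3]{connor} use them to turn the three-armed PPS into a count of
strings, and the resulting link between Beta and binomial tails is used in the
analysis of Thompson sampling by \citet{agrawal}. What we add is the derivation
of the multi-arm recursion by conditioning on a change of leader.

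Section~\ref{s:methods} sets out the model, the algorithm and the results.
Section~\ref{s:cs} follows a small three-armed trial, and
Section~\ref{s:discuss} compares the two proofs. Appendix~\ref{app} contains the
complete argument, which assumes no result from the papers above.

\section{Methods}
\label{s:methods}

\subsection{Introductory notation}

We largely keep the notation of \citet{kaddaj}. There are $k\geq2$ treatments,
labelled by $K:=\{0,\dots,k-1\}$, and $\mathbb{N}:=\{1,2,\dots\}$. The trial is
in \textit{state} $\bm x\in\mathbb{N}^{2k}$ when the response probabilities
$p_j$ are independent with $p_j\sim\Be(a_j,b_j)$, where $a_j:=x_{2j}$ and
$b_j:=x_{2j+1}$. We write $\bm e_{j,s}$ for the unit vector in coordinate
$2j+s$, $\bm 1$ for the all-ones state, and $B$ for the Beta function.

Allocation depends only on the observed history, so a success or a failure on
treatment $j$ multiplies the posterior density by a constant times $p_j$ or
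$1-p_j$ respectively. A success therefore moves the state to
$\bm x+\bm e_{j,0}$ and a failure moves it to $\bm x+\bm e_{j,1}$. We use this
conjugacy in the following textbook form, whose proof is recalled in
Appendix~\ref{app:add}.

\begin{lemma}\label{lem:bayes}
Let $a,b\geq0$ be integers, and let $Y\sim\Be(c,d)$ and
$U_1,\dots,U_{a+b}\sim\operatorname{Uniform}(0,1)$ be independent. The event
that exactly $a$ of the $U_i$ lie below $Y$ has probability
\[
\binom{a+b}{a}\frac{B(a+c,b+d)}{B(c,d)},
\]
and given this event $Y\sim\Be(a+c,b+d)$. In particular, the $r$th smallest of
$m$ independent uniforms has distribution $\Be(r,m+1-r)$.
\end{lemma}

For non-empty $S\subseteq K$, put $a_S:=\sum_{i\in S}a_i$ and
$b_S:=\sum_{i\in S}b_i$. The \textit{$S$-pooled trial} has one arm $S$, together
with an arm $\{i\}$ for each $i\notin S$. Each arm $R$ receives an independent
\textit{score} $X_R\sim\Be(a_R,b_R)$, and the arm with the highest score
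\textit{leads}. Ties have probability zero and are ignored throughout. Define
\[
P(\bm x;S):=\mathbb{P}(\text{arm $S$ leads the $S$-pooled trial}).
\]
Then $P(\bm x;\{j\})$ is the PPS of treatment $j$, and $P(\bm x;K)=1$.

\subsection{Computing randomisation probabilities}

We count an arithmetic operation, a table access or an evaluation of $B$ as one
operation. The result we prove is Theorem~2.1 of \citet{kaddaj}.

\begin{theorem}\label{thm}
Let $\bm x^0,\dots,\bm x^n\in\mathbb{N}^{2k}$ be states, each obtained from its
predecessor by adding a unit vector, and put
$N:=n-2k+\sum_{i=0}^{2k-1}x^0_i$. Algorithm~\ref{algo} returns
$P(\bm x^t;\{j\})$ for all $j\in K$ and $0\leq t\leq n$ in $\mathcal{O}(k2^kN)$
operations. These are the randomisation probabilities of a BRAR trial that has
prior $\bm x^0$ and passes through the given states.
\end{theorem}

We prove this in Appendix~\ref{app:thm}. The bound is meant for $N\geq1$: if
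$N=0$, the only state is $\bm 1$ and every PPS is $1/k$. Taking $n=0$ covers a
single state.

\begin{corollary}
At any state $\bm x\neq\bm 1$, all $k$ posterior probabilities of superiority
can be found exactly in $\mathcal{O}\bigl(k2^k(\sum_ix_i-2k)\bigr)$ operations.
\end{corollary}

The algorithm rests on a one-step recursion. For $i\notin S$, write
\begin{equation}\label{eq:W}
W_i(\bm x;S):=\frac{B(a_S+a_i,\,b_S+b_i)}{B(a_S,b_S)\,B(a_i,b_i)}\,
P(\bm x;S\cup\{i\}).
\end{equation}

\begin{lemma}\label{lem:rec}
Let $\bm x\in\mathbb{N}^{2k}$, $\emptyset\neq S\subseteq K$ and $j\in K$, and
let $T$ be the arm of the $S$-pooled trial that contains $j$. Then
\begin{equation}\label{eq:rec}
P(\bm x+\bm e_{j,0};S)=P(\bm x;S)+\frac{D}{a_T},\qquad
P(\bm x+\bm e_{j,1};S)=P(\bm x;S)-\frac{D}{b_T},
\end{equation}
where
\begin{equation}\label{eq:D}
D=\begin{cases}
\sum_{i\notin S}W_i(\bm x;S)&\text{if $j\in S$,}\\
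-W_j(\bm x;S)&\text{if $j\notin S$.}
\end{cases}
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:rec}, shows that each $W_i$ is a rescaled
probability that the lead passes between arms $S$ and $\{i\}$. An arm whose
score rises can take the lead from any rival, which accounts for the sum. Any
other arm can lose the lead only to the rising arm, which accounts for the
single term.

\begin{algorithm}[ht]
\caption{The exact algorithm of \citet{kaddaj}}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} states $\bm x^0,\dots,\bm x^n$ as in Theorem~\ref{thm}
\State Extend them backwards by unit steps to a path
$\bm 1=\bm x^{n-N},\dots,\bm x^0,\dots,\bm x^n$
\State $P(\bm 1;S)\gets B(k,|S|)/B(|S|,|S|)$ for every non-empty $S\subseteq K$
\For{$t\gets n-N$ to $n-1$}
\State Find $j,s$ with $\bm x^{t+1}=\bm x^t+\bm e_{j,s}$
\State Compute $P(\bm x^{t+1};S)$ from
Equations~\eqref{eq:W}--\eqref{eq:D} for every non-empty $S\subseteq K$
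\EndFor
\State \textbf{Output:} $P(\bm x^t;\{j\})$ for $j\in K$ and $0\leq t\leq n$
\end{algorithmic}
\end{algorithm}

Apart from notation, Algorithm~\ref{algo} differs from the printed original in
two ways. First, the original writes the starting values as a sum.
Appendix~\ref{app:add} shows that the values agree, so the theorem holds for
either form. Second, we have corrected two misprints, without which the output
would be wrong (see Section~\ref{s:cs}). The signs of the increments are
reversed in Lemma~2.3 of \citet{kaddaj} and in lines 17 and 20 of their
algorithm, and the loop in their line 14 should run to $k-1$ rather than $k-2$.

\section{Case Study: A three-armed trial}
\label{s:cs}

Take $k=3$ and uniform priors, and suppose that a success on treatment 0 is
followed by a failure on treatment 1. Table~\ref{tab} lists the values computed
by Algorithm~\ref{algo}. At the second step, treatment 1 cedes probability
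$W_0(\bm x^1;\{1\})=\frac16\cdot\frac35=\frac1{10}$ to treatment 0, and
$W_2(\bm x^1;\{1\})=\frac16\cdot\frac3{10}=\frac1{20}$ to treatment 2. As a
check, direct integration gives
$P(\bm x^2;\{0\})=\int_0^1 2y\,(2y-y^2)\,y\,dy=\frac35$.

\begin{table}[ht]
\caption{The probabilities $P(\bm x^t;S)$ over the first two patients.}
\label{tab}
\centering
\begin{tabular}{lcccccc}
\hline
State & $\{0\}$ & $\{1\}$ & $\{2\}$ & $\{0,1\}$ & $\{0,2\}$ & $\{1,2\}$\\
\hline
$\bm x^0=(1,1,1,1,1,1)$ & $1/3$ & $1/3$ & $1/3$ & $1/2$ & $1/2$ & $1/2$\\
$\bm x^1=(2,1,1,1,1,1)$ & $1/2$ & $1/4$ & $1/4$ & $3/5$ & $3/5$ & $3/10$\\
$\bm x^2=(2,1,1,2,1,1)$ & $3/5$ & $1/10$ & $3/10$ & $1/2$ & $4/5$ & $1/5$\\
\hline
\end{tabular}
\end{table}

The example also shows why the two corrections are needed. With reversed signs,
the success would lower the PPS of treatment 0 to $1/6$. The second step uses
the updated values $3/5$ and $3/10$, so sets of size $k-1$ must be included in
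the loop.

\section{Discussion: What conjugacy replaces}
\label{s:discuss}

Both proofs conclude by updating a table of fewer than $2^k$ numbers along the
path of states. They differ in how they establish the recursion and the starting
values.
\begin{itemize}
\item For the recursion, \citet{kaddaj} use integration by parts to obtain an
incomplete Beta recurrence, insert it into the integral for an untreated arm,
and recognise a pooled trial in the remainder. They reach the treated arm by
taking complements, and treat failures analogously. Here one event covers both
kinds of arm and both responses, and the pooled trial is simply the posterior
given that event.
\item For the starting values, they apply two incomplete Beta recurrences under
a further integral and sum the result by induction. Here the starting values are
the case $b=0$ of Lemma~\ref{lem:bayes}.
\end{itemize}
The only calculation with densities that remains is the conjugate update, which
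is needed in any case to describe the trial. The coupling does require the
treated arm to have integer parameters, whereas the analytic derivation of the
recursion extends to positive real ones. This loses nothing in
Theorem~\ref{thm}, which concerns states reachable from $\bm 1$ by unit steps.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs and auxiliary results}
\label{app}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

\begin{proof}
Let $|S|=l$. At the state $\bm 1$, arm $S$ has a $\Be(l,l)$ score, and it leads
when all $k-l$ other scores, which are uniform, lie below it. By
Lemma~\ref{lem:bayes} with $(a,b)=(k-l,0)$, this has probability
$B(k,l)/B(l,l)$. The starting values are thus correct, and
Lemma~\ref{lem:rec} keeps the table correct at each of the $N$ steps.

The table has $2^k-1$ entries. Updating one takes $\mathcal{O}(k)$ operations,
to form $a_S$ and $b_S$ and then add at most $k-1$ terms \eqref{eq:W}. The total
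is $\mathcal{O}(k2^kN)$. Finally, $\bm x^t$ is the posterior state after $t$
patients, so $P(\bm x^t;\{j\})$ is the probability with which BRAR allocates the
next patient to treatment $j$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rec}}\label{app:rec}

\begin{proof}
Write $(a,b):=(a_T,b_T)$ and $P_s:=P(\bm x+\bm e_{j,s};S)$. By
Lemma~\ref{lem:bayes} with a single uniform, $\Be(a,b)$ is the mixture of
$\Be(a+1,b)$ and $\Be(a,b+1)$ with weights in the ratio $a:b$. Hence
$P(\bm x;S)=(aP_0+bP_1)/(a+b)$, which is Equation~\eqref{eq:rec} with
\[
D=\frac{ab}{a+b}\,(P_0-P_1).
\]

To find $P_0-P_1$, draw the scores of the arms other than $T$ and,
independently, $a+b$ independent uniforms with order statistics
$U_{(1)}<\dots<U_{(a+b)}$. Raise the score of $T$ from
$U_{(a)}\sim\Be(a,b+1)$ to $U_{(a+1)}\sim\Be(a+1,b)$. The probability that $S$
leads goes from $P_1$ to $P_0$, and the lead can only pass to $T$. If $j\in S$,
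then $T=S$, and $P_0-P_1$ is the sum over $i\notin S$ of the probability that
the lead passes from $\{i\}$ to $S$. If $j\notin S$, it is minus the probability
that the lead passes from $S$ to $\{j\}$.

Each of these events is a passage from an arm $R$ to $T$, where $R$ and $T$ are
$S$ and some $\{i\}$ in one order or the other. It occurs exactly when
\begin{enumerate}
\item[(i)] $U_{(a)}<X_R<U_{(a+1)}$, that is, exactly $a$ of the uniforms lie
below $X_R$; and
\item[(ii)] $X_R$ exceeds the scores of all arms other than $R$ and $T$.
\end{enumerate}
Given (i), Lemma~\ref{lem:bayes} shows that $X_R$ has distribution
$\Be(a_R+a,b_R+b)=\Be(a_S+a_i,b_S+b_i)$. The other scores in (ii) play no part
in (i), so they keep their joint distribution and stay independent of $X_R$.
Thus (ii) has conditional probability $P(\bm x;S\cup\{i\})$, and the passage has
probability
\[
\binom{a+b}{a}\frac{B(a_S+a_i,b_S+b_i)}{B(a_R,b_R)}\,P(\bm x;S\cup\{i\}).
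\]
Since $\frac{ab}{a+b}\binom{a+b}{a}=1/B(a,b)$, multiplying by $\frac{ab}{a+b}$
turns this into $W_i(\bm x;S)$, which gives Equation~\eqref{eq:D}.
\end{proof}

\subsection{Additional results}\label{app:add}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
Given $Y=y$, the event has probability $\binom{a+b}{a}y^a(1-y)^b$. The product
of this with the $\Be(c,d)$ density is the stated constant times the
$\Be(a+c,b+d)$ density, which proves the first two claims. Taking $c=d=1$, any
one of $m$ uniforms, given that it is the $r$th smallest, has distribution
$\Be(r,m+1-r)$. This proves the last claim.
\end{proof}

\subsubsection{The original form of the starting values}

This check is needed only to match the pseudocode of \citet{kaddaj}, which for
$|S|=l<k$ and $m:=k-l$ starts from
\begin{equation}\label{eq:old}
\frac1{m+1}+m\sum_{r=1}^{l-1}
\left(\frac{B(m+r,r+2)}{rB(r,r+1)}-\frac{B(m+r,r+1)}{rB(r,r)}\right).
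\end{equation}
By Lemma~\ref{lem:bayes}, a $\Be(c,d)$ arm leads $m$ uniform arms with
probability $B(c+m,d)/B(c,d)$. When this arm is treated, each of the $m$ terms
in Equation~\eqref{eq:D} equals
\[
\frac{B(c+1,d+1)}{B(c,d)}\cdot\frac{B(c+m,d+1)}{B(c+1,d+1)}
=\frac{B(c+m,d+1)}{B(c,d)}.
\]
Start at $(c,d)=(1,1)$, where the probability is $1/(m+1)$, and apply
Equation~\eqref{eq:rec} along $(r,r)\to(r,r+1)\to(r+1,r+1)$ for
$r=1,\dots,l-1$. The increments are the terms of \eqref{eq:old}, which therefore
equals the value $B(k,l)/B(l,l)$ at $(l,l)$. Evaluating \eqref{eq:old} for every
$S$ takes $\mathcal{O}(k2^k)$ operations, so the bound in Theorem~\ref{thm} is
unaffected.

\begin{thebibliography}{8}

\bibitem[Agrawal and Goyal(2012)]{agrawal}
Agrawal, S., Goyal, N., 2012. Analysis of Thompson sampling for the multi-armed
bandit problem. In: Proceedings of the 25th Annual Conference on Learning
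Theory, pp.\ 39.1--39.26.

\bibitem[Altham(1969)]{altham}
Altham, P.M.E., 1969. Exact Bayesian analysis of a $2\times2$ contingency table,
and Fisher's ``exact'' significance test. Journal of the Royal Statistical
Society, Series B 31, 261--269.

\bibitem[Bayes(1763)]{bayes}
Bayes, T., 1763. An essay towards solving a problem in the doctrine of chances.
Philosophical Transactions of the Royal Society of London 53, 370--418.

\bibitem[Connor and Fewster(2021)]{connor}
Connor, S.B., Fewster, C.J., 2021. Integrals of incomplete beta functions, with
applications to order statistics, random walks and string enumeration.
arXiv:2104.12216.

\bibitem[Cook(2003)]{cook}
Cook, J.D., 2003. Numerical computation of stochastic inequality probabilities.
Technical report, Department of Biostatistics, University of Texas MD Anderson
Cancer Center.

\bibitem[Cook and Nadarajah(2006)]{cooknad}
Cook, J.D., Nadarajah, S., 2006. Stochastic inequality probabilities for
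adaptively randomized clinical trials. Biometrical Journal 48, 356--365.

\bibitem[Kaddaj et~al.(2024)]{kaddaj}
Kaddaj, D., Baas, S., Tang, E.Y.N., Robertson, D.S., Pin, L., Villar, S.S.,
2024. Thompson, Ulam, or Gauss? Multi-criteria recommendations for posterior
probability computation methods in Bayesian response-adaptive trials.
arXiv:2411.19871.

\bibitem[Thompson(1933)]{thompson}
Thompson, W.R., 1933. On the likelihood that one unknown probability exceeds
another in view of the evidence of two samples. Biometrika 25, 285--294.

\end{thebibliography}

\end{document}
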